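# THE NPMLE OF A DISTRIBUTION FUNCTION WHEN RANKED SET SAMPLES ARE RANKED WITH ERROR

Claude

*Autonomous unpublished manuscript*

The nonparametric maximum likelihood estimator (NPMLE) for balanced ranked set samples is derived assuming perfect ranking. For a continuous distribution and a fixed set size, we find its almost sure limit under an arbitrary ranking rule. The limit is described by a nonlinear boundary value problem. It is the true distribution only if the ranking is almost surely correct; otherwise it is more dispersed on the probability scale. When the ranking probabilities are Hölder continuous, the uniform rate of convergence to this limit depends on one number $\gamma$, the mean judged rank of an extreme unit. The rate is $n^{-1/2}$ if $\gamma<2$, $(n^{-1}\log\log n)^{1/2}$ if $\gamma=2$ and $n^{-1/\gamma}$ if $\gamma>2$. We obtain the limit distribution in each case.

*Key words and phrases.* Convex order, Darling–Erdős theorem, Fredholm integral equation, imperfect ranking, maximum principle, ranked set sample.

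## 1. Introduction

In ranked set sampling [McIntyre (1952)], a set of $k$ units is drawn from a population with distribution function $F_0$. The units are ranked by eye or by a cheap covariate, and only the unit with a prescribed rank is measured. A balanced sample has $m$ independent measurements for each rank, $n=mk$ in all. Under perfect ranking the measurements are order statistics, and Kvam and Samaniego (1994) proposed the maximizer $\widehat F_n$ of the resulting likelihood. Huang (1997) proved that this NPMLE is consistent and, for continuous $F_0$, asymptotically Gaussian and efficient.

Rankings are seldom perfect. The empirical distribution function $F_n$, studied by Stokes and Sager (1988), stays unbiased under ranking errors [Dell and Clutter (1972), Presnell and Bohn (1999)]. The NPMLE has no such protection. Huang's consistency proof shows that every limit point of $\widehat F_n$ satisfies a nonlinear integral equation whose only solution is $F_0$. Ranking errors change that equation. What is its solution then, and does the Gaussian limit theorem survive around it?

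The closest work we know is Dümbgen and Zamanzade (2020). Their likelihood estimator differs from $\widehat F_n$, since it is fitted separately at each point. They give its asymptotic theory under perfect ranking, and their simulations show that its bias grows as the ranking deteriorates. Tests of perfect ranking are also available [Frey, Ozturk and Deshpande (2007)]. We know of no earlier result on the limit or the rate of $\widehat F_n$ under ranking errors.

We answer both questions for continuous $F_0$ and fixed $k$. For every ranking rule, $\widehat F_n$ converges to $G\circ F_0$, where $G$ depends only on the probabilities of misordering pairs of units. More misordering makes $G$ larger in the convex order. Under a Hölder condition on the ranking probabilities, the Gaussian limit theorem holds on the whole line exactly when extreme units at both ends have mean judged rank less than 2, counted from their own end. For instance, if a fraction $\varepsilon$ of the sets is ranked at random and the rest correctly, it holds exactly when $\varepsilon<2/(k-1)$. At the threshold there is a limit law of the type found by Darling and Erdős (1956) and Jaeschke (1979). Beyond it, the uniform error is determined by the most extreme observations.

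The slower rates come from root singularities of $G$. A simpler singularity of this kind occurs in nomination sampling, where the NPMLE is $F_n^{1/k}$ [Boyles and Samaniego (1986)]. Our proofs rest on an exact first integral of the likelihood equations and on a maximum principle. The latter is related to the uniqueness arguments of Gu and Zhang (1993) and Huang (1997).

## 2. Main results

Throughout, $F_0$ is continuous, $k\ge2$ is fixed and $m\to\infty$. Let $r_j$ be the judged rank attached to the $j$th smallest observation. The NPMLE is $\widehat F_n=p_{nF_n}$, where $0=p_0<p_1<\dots<p_n\le1$ maximize the strictly concave function

$$l_n(p)=\sum_{j=1}^n\{\log(p_j-p_{j-1})+(r_j-1)\log p_j+(k-r_j)\log(1-p_j)\}.\tag{1}$$

If $r_n<k$, a mass $1-p_n$ is left beyond the largest observation. The likelihood does not locate it, and our definition puts it at $+\infty$.

Let $V_1,\dots,V_k$ be the values of $F_0$ at the units of one set, so that they are independent and uniform. Let the permutation $J_1,\dots,J_k$ give their judged ranks. The ranking rule is arbitrary. By numbering the units at random, we may assume that the pairs $(V_i,J_i)$ are exchangeable. Put

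$$w_r(u)=P(J_1=r\mid V_1=u),\qquad \rho(u)=\sum_r r\,w_r(u),\qquad \Delta(s)=P(V_1\le s<V_2,\ J_1>J_2).$$

If $X$ is an observation with judged rank $r$, then $F_0(X)$ has density $kw_r$. Since $J_1=1+\sum_{i>1}1_{\{J_i<J_1\}}$, exchangeability gives

$$T(s):=\int_0^s\rho(u)\,du=s+(k-1)\{s^2/2+\Delta(s)\}.\tag{2}$$

**THEOREM 2.1 (The limit).** *There is exactly one continuous function $G$ on $[0,1]$ with $G(0)=0$, $G(1)=1$ and $G'>0$ on $(0,1)$ such that*

$$\frac{G(s)\{1-G(s)\}}{G'(s)}+(k+1)\int_0^sG(u)\,du=T(s),\qquad 0<s<1.\tag{3}$$

*With $F_*=G\circ F_0$,*

$$D_n:=\sup_x|\widehat F_n(x)-F_*(x)|\to0\quad a.s.$$

**THEOREM 2.2 (Direction and size of the bias).**

(i) *$F_*=F_0$ if and only if the ranking is correct with probability 1.*

(ii) *We always have $\int_0^1G=1/2$. If a second ranking rule has $\widetilde\Delta\ge\Delta$ and limit $\widetilde G\circ F_0$, then for all $s$,*

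$$0\le\int_0^s(\widetilde G-G)\le\frac{k-1}{k+1}\sup(\widetilde\Delta-\Delta).$$

*In particular, $G$ dominates the uniform distribution in the convex order.*

(iii) $\displaystyle\sup_x|F_*(x)-F_0(x)|^2\le2\,\frac{k-1}{k+1}\sup\Delta$.

**REMARK 2.1.** Under completely random ranking, $\rho\equiv(k+1)/2$. Substitution in (3) shows that $G$ is the *inverse* of the beta distribution function with both parameters $(k+1)/2$. Here $\sup\Delta=1/8$, and the left side of (iii) tends to $1/4$ as $k\to\infty$. So the constant 2 cannot be lowered uniformly in $k$.

For the rates we assume:

**(H)** Each $w_r$ is Hölder continuous on $[0,1]$ with exponent $\theta\in(0,1]$.

Let $\xi_0$ and $\xi_1$ be the judged ranks of a lowest and a highest unit, each counted from its own end:

$$P(\xi_0=r)=w_r(0),\qquad P(\xi_1=r)=w_{k+1-r}(1).$$

Put $a_i=E\xi_i$, $\sigma_i^2=\operatorname{Var}\xi_i$ and $\gamma=\max(a_0,a_1)\in[1,k]$. Lemma 3.3 gives constants $c_0,c_1>0$ with

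$$G(s)\sim c_0s^{1/a_0},\qquad 1-G(1-s)\sim c_1s^{1/a_1}\qquad\text{as }s\downarrow0.\tag{4}$$

To define the Gaussian limit, write

$$q(s)=s(1-s),\qquad A=q(G)/G',\qquad \Lambda(s)=\int_0^sq(G),\qquad H_r(s)=\int_0^sw_r.$$

For independent Brownian bridges $B_1,\dots,B_k$, let

$$\mathbb B_r=k^{-1/2}B_r(kH_r),\qquad \mathbb B=\sum_r\mathbb B_r,\qquad W=\sum_r(r-\rho)\mathbb B_r.$$

By Lemma A.2, for any $\beta\in(0,1/2)$ the Fredholm equation

$$Y(s)=\int_0^1\frac{\Lambda(s\wedge u)\{\Lambda(1)-\Lambda(s\vee u)\}}{\Lambda(1)A(u)^2}\{W(u)-(k+1)Y(u)\}\,du\tag{5}$$

has a unique solution with $Y/q^\beta$ bounded. It does not depend on $\beta$. Define the centered Gaussian process $Z=Y'+G'\mathbb B$ on $(0,1)$.

To define the non-Gaussian limit, let $N_0,N_1$ be unit rate Poisson processes. Let $(S_{il})_{l\ge0}$, $i=0,1$, be random walks started at 0 with steps distributed as $\xi_i$. All four processes are independent. Put

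$$L_0(j)=\lim_{h\to\infty}h^{1/a_0}\prod_{l=j}^h\frac{S_{0l}}{S_{0l}+1},\qquad L_1(j)=\lim_{h\to\infty}h^{1/a_1}\prod_{l=j+1}^h\frac{S_{1l}-1}{S_{1l}},$$

$$M_i=\sup_{z\ge0}|L_i(N_i(z))-z^{1/a_i}|.$$

**THEOREM 2.3 (Rates and limit distributions).** *Assume* (H). *For every $\delta>0$, $\sqrt n(\widehat F_n-F_*)\Rightarrow Z\circ F_0$ in the supremum norm on $\{x:\delta\le F_0(x)\le1-\delta\}$. On the whole line the following hold.*

(i) *If $\gamma<2$, then $Z$ extends continuously to $[0,1]$ with $Z(0)=Z(1)=0$, and $\sqrt n(\widehat F_n-F_*)\Rightarrow Z\circ F_0$ in the supremum norm.*

(ii) *Suppose $\gamma=2$. For each $i$ with $a_i=2$, put $v_i=c_i^2(2+\sigma_i^2)/8$. Let $v$ be the largest of these numbers, and let $\Theta$ be the sum of $2/(2+\sigma_i^2)$ over the indices that attain it. Then, with $\ell_n=\log\log n$,*

$$P\Big\{\sqrt{2n\ell_n/v}\;D_n-2\ell_n-\tfrac12\log(\ell_n/\pi)\le z\Big\}\to\exp(-\Theta e^{-z}).$$

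(iii) *If $\gamma>2$, then*

$$n^{1/\gamma}D_n\Rightarrow\max_{i:\,a_i=\gamma}c_iM_i,$$

*and the limit is almost surely finite and positive.*

**REMARK 2.2.** Under perfect ranking, $G$ is the identity and $\gamma=1$, so (i) contains the weak convergence theorem of Huang (1997). If a fraction $\varepsilon$ of the sets is ranked at random and the rest correctly, then $\gamma=1+\varepsilon(k-1)/2$. Completely random ranking displays all three cases. For $k=2$ the limit is Gaussian. For $k=3$, part (ii) applies with $v=1/9$ and $\Theta=3/2$. For $k\ge4$ the rate is $n^{-2/(k+1)}$.

**REMARK 2.3.** By (2), $a_0=1+(k-1)\Delta'(0)$, and $\Delta'(0)$ is the probability that a lowest unit is judged larger than a random unit. When a uniform variable is ranked after adding independent normal noise, this probability is positive and does not depend on $k$. So case (iii) applies for all large $k$.

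**REMARK 2.4.** By (4), ranking errors divide the tail index. Under (H), if $1-F_0(x)\sim x^{-\alpha}$, then $1-F_*(x)\sim c_1x^{-\alpha/a_1}$. Thus $F_*$ has an infinite mean when $\alpha\le a_1$, even if $F_0$ has a finite one.

## 3. Proofs

Almost surely, for all $x$, an observation $X$ satisfies $X\le x$ if and only if $F_0(X)\le F_0(x)$. We may therefore take $F_0$ uniform on $[0,1]$. Let $U_1<\dots<U_n$ be the ordered observations, and put

$$R_j=\sum_{i\le j}r_i,\qquad P_j=\sum_{i\le j}p_i,\qquad A_j=R_j-(k+1)P_j.$$

Balance gives $R_n=n(k+1)/2$. We write $\operatorname{logit}p=\log\{p/(1-p)\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The first two lemmas are deterministic. They hold for every balanced arrangement of the ranks once $n$ is large enough. The threshold for $n$ and the constants depend only on $k$.

**LEMMA 3.1.** *We have*

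$$A_j=\frac{p_j(1-p_{j+1})}{p_{j+1}-p_j}\quad(0\le j<n),\qquad A_n=-p_n,\tag{6}$$

*and hence*

$$\frac{p_j(1-p_{j+1})}{p_{j+1}(1-p_j)}=\frac{A_j}{1+A_j}\quad(1\le j<n).\tag{7}$$

*Moreover, $c\min(j,n-j)\le A_j\le k\min(j,n-j)$ for $1\le j\le n-2$.*

PROOF. Call the fraction in (6) $A_j^*$, and let $\delta_j=p_j-p_{j-1}$. Then

$$q(p_j)/\delta_{j+1}=A_j^*+p_j,\qquad q(p_j)/\delta_j=A_{j-1}^*+1-p_j.$$

For $j<n$, multiplying $\partial l_n/\partial p_j=0$ by $q(p_j)$ gives

$$q(p_j)/\delta_{j+1}-q(p_j)/\delta_j=r_j-1-(k-1)p_j.$$

So $A_j^*-A_{j-1}^*=r_j-(k+1)p_j$. Since $A_0^*=0$, we get $A_j^*=A_j$.

If $r_n<k$, the likelihood equation holds at $j=n$ without its first term and gives $A_{n-1}=kp_n-r_n$. If $r_n=k$, then $p_n=1$ and both sides of this identity vanish. In either case $A_n=-p_n$. Equation (7) follows from (6), and the upper bound follows from $|A_j-A_{j-1}|\le k$.

For the lower bound, put $\eta=1/(4k+4)$. If $p_j\le\eta$, then $A_j\ge3j/4$. If $p_{j+1}\ge1-\eta$, summing from the right gives $A_j\ge3(n-j)/4-1$. The other indices in $\{1,\dots,n-1\}$ form an interval $I=\{j_1,\dots,j_2\}$, possibly empty. For $j\in I$, (7) gives

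$$2\log\frac1\eta\ge\sum_{i\in I}\log\Big(1+\frac1{A_i}\Big)\ge\sum_{i\in I}\frac1{A_j+1+k|i-j|}\ge\frac1k\log\Big(1+\frac{k|I|}{A_j+1}\Big).$$

Hence $|I|\le C(A_j+1)$. The first two bounds, applied at $j_1-1$ and $j_2+1$, show that both $j_1-1$ and $n-j_2-1$ are at most $\frac43(A_j+k|I|+1)$. Adding the three lengths gives $n\le C(A_j+1)$. So $A_j\ge cn$ on $I$ for large $n$. □

Call a triple of functions $(G,A,T)$ on $(0,1)$ *admissible* if $0<G<1$, $G$ is locally absolutely continuous, $A>0$, and

$$(\operatorname{logit}G)'=\frac1A\ \text{ a.e.},\qquad A(s)=T(s)-(k+1)\int_0^sG,\qquad\int_0^1G=\frac12.\tag{8}$$

The next lemma shows that the NPMLE, suitably interpolated, solves (3) exactly with a perturbed right side.

**LEMMA 3.2.** *There is an admissible triple $(\widetilde G_n,\widetilde A_n,\widetilde T_n)$ with $cq\le\widetilde A_n\le Cq$, with $|\operatorname{logit}\widetilde G_n|\le C$ on $[1/4,3/4]$, and with*

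$$\max_{1\le j<n}|\operatorname{logit}\widetilde G_n(j/n)-\operatorname{logit}p_j|\le C/n,\qquad\sup_s|n\widetilde T_n(s)-R_{\lfloor ns\rfloor}|\le C.$$

PROOF. On $[j/n,(j+1)/n)$, $1\le j\le n-2$, define $n\widetilde A_n=1/\log(1+1/A_j)$. This number lies between $A_j$ and $A_j+1$. On the two end cells put $\widetilde A_n=q$. Lemma 3.1 gives $cq\le\widetilde A_n\le Cq$.

Define $g$ by $(\operatorname{logit}g)'=1/\widetilde A_n$ and $g(1/n)=p_1$. By (7), $g(j/n)=p_j$ for $1\le j<n$. Since $g$ is increasing,

$$n\int_0^sg=P_{\lfloor ns\rfloor}+O(1).$$

By (6), $P_n=n/2+O(1)$, so $\int_0^1g=1/2+O(1/n)$. For large $n$ this forces $g(1/4)\le3/4$ and $g(3/4)\ge1/4$. The derivative of $\operatorname{logit}g$ is bounded on $[1/4,3/4]$, so $\operatorname{logit}g$ is itself bounded there.

Consequently, adding a suitable constant of size $O(1/n)$ to $\operatorname{logit}g$ makes the integral exactly $1/2$. Call the result $\widetilde G_n$ and define $\widetilde T_n$ by (8). With $j=\lfloor ns\rfloor$,

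$$n\widetilde T_n(s)=A_j+(k+1)P_j+O(1)=R_j+O(1).\qquad\square$$

Let $(G,A,T)$ and $(\widetilde G,\widetilde A,\widetilde T)$ be admissible. The functions $e=\operatorname{logit}\widetilde G-\operatorname{logit}G$ and $y(s)=\int_0^s(\widetilde G-G)$ satisfy

$$y'=\lambda e,\qquad e'=\mu\{(k+1)y-f\},\qquad y(0)=y(1)=0.\tag{9}$$

Here $f=\widetilde T-T$, $\mu=1/(A\widetilde A)$ and $\lambda=(\widetilde G-G)/e$, with $\lambda=q(G)$ where $e=0$. The function $\lambda$ is continuous and lies between $\min\{q(G),q(\widetilde G)\}$ and $1/4$. Apply Lemma A.1 to $y-\sup f^+/(k+1)$ and to $-y-\sup f^-/(k+1)$. This gives

$$-\sup f^-\le(k+1)y\le\sup f^+.\tag{10}$$

PROOF OF THEOREM 2.1. Let $G$ be a solution as in the statement. Then $A=q(G)/G'$ is positive and Lipschitz. Its limit at 1 is zero, since otherwise $\operatorname{logit}G$ would be bounded near 1. As $T(1)=(k+1)/2$, this means $\int_0^1G=1/2$. So $(G,A,T)$ is admissible, and (10) gives uniqueness.

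Let $H_{nr}(t)$ be $n^{-1}$ times the number of observations that have rank $r$ and do not exceed $t$. Then $F_n=\sum_rH_{nr}$ and $R_j=n\sum_rrH_{nr}(U_j)$. By the Glivenko–Cantelli theorem, almost surely $H_{nr}\to H_r$ uniformly and $\max_j|U_j-j/n|\to0$. Hence $\widetilde T_n\to T$ uniformly. Fix an outcome for which all this holds.

By Lemma 3.2 and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\operatorname{logit}\widetilde G_n$ converges locally uniformly, say to $\operatorname{logit}G$. Along it, $\widetilde A_n$ converges uniformly to $A=T-(k+1)\int_0^{\cdot}G$. Therefore $(\operatorname{logit}G)'=1/A$ and $cq\le A\le Cq$. The upper bound on $A$ gives $G(0+)=0$ and $G(1-)=1$. So $G$ solves (3), which proves existence.

By uniqueness the whole sequence $\widetilde G_n$ converges to $G$, and by monotonicity the convergence is uniform. It follows that $\max_j|p_j-G(j/n)|\to0$, where for $j=n$ we use $p_{n-1}<p_n\le1$. Since $\widehat F_n=p_{nF_n}$, we get $D_n\to0$. □

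PROOF OF THEOREM 2.2. By (2), the identity solves (3) exactly when $\Delta\equiv0$. Taking $s$ rational, this is equivalent to $P(V_1<V_2,\ J_1>J_2)=0$, which proves (i). Part (ii) is (10) with $f=(k-1)(\widetilde\Delta-\Delta)$.

For (iii), put $y(s)=\int_0^s\{G(u)-u\}\,du$. By (ii), $0\le y\le\frac{k-1}{k+1}\sup\Delta$. If $G(s)=s+\delta$, with $\delta$ of either sign, monotonicity of $G$ gives $y(s+\delta)\ge y(s)+\delta^2/2$. □

From now on (H) is assumed, and constants may depend on the ranking rule.

**LEMMA 3.3.** *For some $\eta>0$ and $c_0>0$, as $s\downarrow0$,*

$$A(s)=a_0s\{1+O(s^\eta)\},\qquad G(s)=c_0s^{1/a_0}\{1+O(s^\eta)\}.$$

*The same holds for $A(1-s)$ and $1-G(1-s)$, with $a_1$ and some $c_1>0$. In particular, $q(G)\le Cq^{1/\gamma}$.*

PROOF. From $(\operatorname{logit}G)'\ge c/q$ we get $G(s)=O(s^c)$. Inserting this in $A(s)=\int_0^s\{\rho-(k+1)G\}$ gives the first expansion. Integrating $1/A$ gives the second. At the other end, use $A(s)=\int_s^1\{(k+1)G-\rho\}$ and $a_1=k+1-\rho(1)$. □

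We now prepare for Theorem 2.3. Put $d(s)=nq(s)$ and $I_n=[U_1,U_n)$. We write $f_n\preceq g_n$ if $\sup|f_n|/g_n=O_p(1)$ over the range indicated. Since $P(U_1\le z/n)\le z$, and likewise for $1-U_n$, we have $1\preceq d$ on $I_n$.

We use the following result of Csörgő, Csörgő, Horváth and Mason (1986); see also Mason and van Zwet (1987). The uniform empirical process $\alpha_m$ and Brownian bridges $B^{(m)}$ can be defined on one probability space so that, for $0\le\nu<1/4$,

$$\sup_{1/m\le u\le1-1/m}m^\nu\,|\alpha_m(u)-B^{(m)}(u)|\big/q(u)^{1/2-\nu}=O_p(1).$$

Apply this independently to the $k$ subsamples. Let $\mathbb B_{nr},\mathbb B_n,W_n,Y_n,Z_n$ be the processes of Section 2 built from the resulting bridges. Their joint law does not depend on $n$.

**LEMMA 3.4.** *Let $0<\nu<\min(\theta/2,1/6)$. Then*

$$\operatorname{logit}p_j-\operatorname{logit}G(j/n)\preceq d(j/n)^{\nu-1/2},\qquad1\le j<n,\tag{11}$$

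*and, on $I_n$,*

$$\widehat F_n-G\preceq q(G)\,d^{\,\nu-1/2},\qquad\widehat F_n-G-n^{-1/2}Z_n\preceq q(G)\,d^{-1/2-\nu}.\tag{12}$$

*To the left of $I_n$, $\sup|\widehat F_n-G|=O_p(n^{-1/a_0})$. To the right, $\sup|\widehat F_n-G|=O_p(n^{-1/a_1})$.*

PROOF. *Step 1: the perturbation of $T$.* Let $\alpha_{nr}=\sqrt n(H_{nr}-H_r)$. We have $q(kH_r)\le2kq$, and both $\sqrt m\,\alpha_m$ and $\sqrt m\,B^{(m)}$ are $O_p(1)$ outside $[1/m,1-1/m]$. Hence, on $[0,1]$,

$$\sqrt n(\alpha_{nr}-\mathbb B_{nr})\preceq(1+d)^{1/2-\nu}.\tag{13}$$

For a Brownian motion $\omega$ and any $\epsilon>0$, almost surely

$$\sup_{x,z\ge0}\frac{|\omega(z)-\omega(x)|}{(1+x)^\epsilon(1+|z-x|)^{1/2+\epsilon}}<\infty.$$

This follows by summing Gaussian tail bounds over pairs of unit intervals. Rescale time by $n$, reverse it when $s>1/2$, and use that $H_r$ is Lipschitz. We obtain, uniformly in $s$ and $t$,

$$\sqrt n\{\mathbb B_{nr}(t)-\mathbb B_{nr}(s)\}\preceq\{1+d(s)\}^\epsilon(1+n|t-s|)^{1/2+\epsilon}.\tag{14}$$

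Taking $t=0$ or $t=1$ shows that $\sqrt n\,\mathbb B_{nr}\preceq(1+d)^{1/2+\epsilon}$ for every $\epsilon>0$. By (13),

$$n\{F_n(t)-t\}\preceq\{1+d(t)\}^{1/2+\epsilon}.\tag{15}$$

In particular, the ratio of $1+d(F_n(t))$ to $1+d(t)$ and its reciprocal are $O_p(1)$, uniformly in $t$.

Let $1/n\le s\le1-1/n$ and $t=U_{\lfloor ns\rfloor}$. Then $|F_n(t)-s|\le1/n$, so $n(t-s)\preceq d(s)^{1/2+\epsilon}$. By (H),

$$\begin{aligned}R_{\lfloor ns\rfloor}-nT(s)&=\sqrt n\sum_rr\,\alpha_{nr}(t)+n\{T(t)-T(s)\}\\&=\sqrt n\sum_r\{r-\rho(s)\}\alpha_{nr}(t)+O(1+n|t-s|^{1+\theta}).\end{aligned}$$

Since $d\le n$, we have $n|t-s|^{1+\theta}\preceq d(s)^{1/2-\theta/2+2\epsilon}$. By (13) and (14), replacing $\alpha_{nr}(t)$ with $\mathbb B_{nr}(s)$ costs $\preceq d(s)^{1/2-\nu}+d(s)^{\epsilon+(1/2+\epsilon)^2}$. Take $\epsilon$ small and put $f_n=\widetilde T_n-T$. Lemma 3.2 then gives

$$f_n-n^{-1/2}W_n\preceq q\,d^{-1/2-\nu},\qquad f_n\preceq q\,d^{\,\nu-1/2}.\tag{16}$$

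These bounds also hold on the two end cells. There $|f_n|\le Cq$ by (8), and $\sqrt n\,W_n\preceq d^{1/2-\nu}$ by Brownian scaling and the law of the iterated logarithm. So (16) holds on $(0,1)$.

*Step 2: a first bound.* Let $(y,e)$ be the solution of (9) formed from $\widetilde G_n$ and $G$. By Lemma 3.2, $\mu\le Cq^{-2}$, and $\lambda\ge c$ on $[1/4,3/4]$. Apply Lemma A.2 with $\beta=1/2+\nu$ and use $\widetilde A_n-A=f_n-(k+1)y$. On $(0,1)$ this gives

$$e\preceq d^{\,\nu-1/2},\qquad\widetilde A_n-A\preceq q\,d^{\,\nu-1/2}.\tag{17}$$

Together with Lemma 3.2, this proves (11).

*Step 3: linearization.* Let $\kappa=(1+2\nu)/(1-2\nu)$, which lies in $(1,2)$. By (17),

$$|\widetilde G_n-G-q(G)e|\le C\min(|e|,e^2)\le C|e|^\kappa\preceq d^{-1/2-\nu}.$$

Since $\int_0^1(\widetilde G_n-G)=0$, the constant $b=\Lambda(1)^{-1}\int_0^1q(G)e$ is $O_p(n^{-1/2-\nu})$. Put $y^*(s)=\int_0^sq(G)(e-b)$. Both $y$ and $y^*$ vanish at 0 and 1, so integrating from the nearer end gives $y^*-y\preceq q\,d^{-1/2-\nu}$.

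Direct substitution shows that $(y^*,e-b)$ solves (9) with $\lambda=q(G)$, $\mu=A^{-2}$ and $f$ equal to

$$f^*=f_n+(k+1)(y^*-y)-(\widetilde A_n-A)^2/\widetilde A_n.$$

Because $|\widetilde A_n-A|\le Cq$, the last term is at most $Cq\,(|\widetilde A_n-A|/q)^\kappa\preceq q\,d^{-1/2-\nu}$. By (16),

$$f^*-n^{-1/2}W_n\preceq n^{-1/2-\nu}q^{1/2-\nu}.$$

By (5), the pair $(Y_n,Y_n'/q(G))$ solves the same system with $f=W_n$. Lemma A.2 with $\beta=1/2-\nu$, applied to the difference, yields

$$e-n^{-1/2}Y_n'/q(G)\preceq d^{-1/2-\nu}.\tag{18}$$

*Step 4: return to the scale of the data.* Let $t\in I_n$ and $s=F_n(t)$. By Lemma 3.2,

$$\phi_n(t):=\operatorname{logit}\widehat F_n(t)-\operatorname{logit}G(t)=e(s)+\int_t^s\frac{du}{A(u)}+O(1/n).$$

By (15), $s-t\preceq q(t)d(t)^{\nu-1/2}$, and $q(t)\preceq q(u)$ for $u$ between $s$ and $t$. By (17), $e'\preceq q^{-1}d^{\,\nu-1/2}$. Since $A$ is Lipschitz, it follows that

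$$\phi_n(t)-e(t)-(s-t)/A(t)\preceq d(t)^{2\nu-1}\preceq d(t)^{-1/2-\nu}.$$

In particular $\phi_n\preceq d^{\,\nu-1/2}\preceq1$ on $I_n$. By (13), (18) and $G'=q(G)/A$,

$$\phi_n-n^{-1/2}Z_n/q(G)\preceq d^{-1/2-\nu}.$$

Taylor's formula gives $|\widehat F_n-G-q(G)\phi_n|\le q(G)\phi_n^2\exp|\phi_n|$, and (12) follows.

Finally, $|\widehat F_n-G|\le G(U_1)$ to the left of $I_n$, and $|\widehat F_n-G|\le\max\{1-p_{n-1},1-G(U_n)\}$ to the right. Since $nU_1$ and $n(1-U_n)$ are $O_p(1)$, the last assertion follows from (4) and (11). □

PROOF OF THEOREM 2.3(i). Convergence on $[\delta,1-\delta]$ is immediate from (12), whatever the value of $\gamma$.

For every $\beta<1/2$, the paths of $W$ and $\mathbb B$ are $O(q^\beta)$. Lemma A.2 then shows that almost surely

$$Z=O\{q(G)q^{\beta-1}\}.\tag{19}$$

If $\gamma<2$, Lemma 3.3 shows that $Z$ tends to zero at both ends. Choose $\nu$ with $1/2+\nu<1/\gamma$. By (12), on $I_n$,

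$$\sqrt n(\widehat F_n-G)-Z_n\preceq n^{-\nu}q^{1/\gamma-1/2-\nu}\le n^{-\nu}.$$

Outside $I_n$, both $\sqrt n(\widehat F_n-G)$ and $Z_n$ are uniformly $o_p(1)$. □

PROOF OF THEOREM 2.3(ii). Since $q(G)\le Cq^{1/2}$, (12) gives

$$\sqrt n(\widehat F_n-G)-Z_n\preceq d^{-\nu}\quad\text{on }I_n,\tag{20}$$

and $\sqrt n(\widehat F_n-G)\preceq1$ outside $I_n$. By (19), $Z$ is bounded near an end with $a_i<2$.

We next describe $Z$ near an end with $a_i=2$, say $i=0$. Here $\eta$ denotes a small positive number, and the error terms hold almost surely as $t\downarrow0$. Write $\mathbb B_r=\omega_r(H_r)-kH_r\,\omega_r(1/k)$ with independent Brownian motions $\omega_r$. By (H) and Lévy's modulus of continuity,

$$\mathbb B_r(t)=\omega_r(w_r(0)t)+O(t^{1/2+\eta}).$$

Since $\sum_r(r-2)w_r(0)=0$, there are independent standard Brownian motions $\zeta_1,\zeta_2$ with

$$\mathbb B(t)=\zeta_1(t)+O(t^{1/2+\eta}),\qquad W(t)=\sigma_0\zeta_2(t)+O(t^{1/2+\eta}).$$

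The function $Y'/q(G)$ has derivative $\{(k+1)Y-W\}/A^2$. By Lemmas 3.3 and A.2, $Y(t)=O(t^{\beta+1/2})$ for every $\beta<1/2$. Integrating the derivative and using Lemma 3.3 again, we find

$$Z(t)=c_0t^{1/2}\Big\{\frac{\zeta_1(t)}{2t}+\frac{\sigma_0}4\int_t^\infty\frac{\zeta_2(u)}{u^2}\,du\Big\}+O(t^\eta).\tag{21}$$

Denote the main term by $\Xi_0(\log(1/t))$. The integral in (21) equals $\int_0^\infty(u\vee t)^{-1}d\zeta_2(u)$, so its covariance at $s\le t$ is $\{2+\log(t/s)\}/t$. Hence $\Xi_0$ is stationary and Gaussian, with variance $v_0$ and correlation function

$$e^{-|\tau|/2}\Big\{1+\frac{\sigma_0^2|\tau|}{2(2+\sigma_0^2)}\Big\}=1-\frac{|\tau|}{2+\sigma_0^2}+o(\tau).$$

If $a_1=2$, time reversal gives a process $\Xi_1$ at the other end. For $t\le1/(2k)$, the two constructions use disjoint increments of the $\omega_r$. Continuing the Brownian motions independently beyond that time, we may take $\Xi_0$ and $\Xi_1$ independent.

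We use the following theorem [Pickands (1969); for absolute values, Bickel and Rosenblatt (1973), Appendix]. Let $\Xi$ be a continuous, centered, stationary Gaussian process with unit variance, whose correlation is $1-C|\tau|+o(\tau)$ at zero and decays exponentially. Then, as $h\to\infty$,

$$P\Big\{\sqrt{2\log h}\,\max_{[0,h]}|\Xi|-2\log h-\tfrac12\log\frac{\log h}\pi\le z\Big\}\to\exp(-2Ce^{-z}).$$

At each end with $a_i=2$, consider the points whose distance from that end lies in $[n^{-1}\log n,\,1/\log n]$. On this range the errors in (20) and (21) are $o_p(\ell_n^{-1/2})$. On the logarithmic scale the range has length $h=\log n-2\ell_n$, so the theorem applies with $\log h=\ell_n+O(\ell_n/\log n)$.

With probability tending to 1, the rest of $I_n$ near such an end has logarithmic length $O(\ell_n)$. It therefore contributes only $O_p(\sqrt{\log\ell_n})$ to $\sqrt nD_n$. An end with $v_i<v$ contributes $\{1+o_p(1)\}\sqrt{2v_i\ell_n}$, which does not affect the limit. Multiplying the limiting probabilities for the remaining ends proves (ii). □

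PROOF OF THEOREM 2.3(iii). Choose $\nu$ with $1/\gamma+\nu<1/2$. Almost surely $S_{il}=a_il+O(l^{1/2+\nu})$ and $N_i(z)=z+O(z^{1/2+\nu})$. Taking logarithms of the products shows that $L_i(j)$ exists and equals $j^{1/a_i}\{1+O(j^{\nu-1/2})\}$. If $a_i=\gamma$, then $L_i(N_i(z))-z^{1/a_i}\to0$ as $z\to\infty$, so $M_i<\infty$. Also $M_i>0$, because a step function cannot equal $z^{1/a_i}$.

We have $nH_r(z/n)\to w_r(0)z$, and similarly at 1. So the Poisson limit theorem applies to the two marked sequences

$$(nU_j,\ r_j)_{j\ge1},\qquad(n(1-U_{n+1-j}),\ k+1-r_{n+1-j})_{j\ge1}.$$

They converge jointly, in finite-dimensional distributions, to the jump times of $N_0$ and $N_1$, marked by the steps of the two random walks.

For fixed $l$ we have $p_l\to0$ and $p_{n-l}\to1$. By (6),

$$A_l=R_l+o_p(1),\qquad A_{n-l}=\overline R_l-1+o_p(1),\qquad\text{where }\overline R_l=\sum_{i>n-l}(k+1-r_i).$$

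Fix $j<h$. By (7), and by (4) and (11) at the indices $h$ and $n-h$,

$$n^{1/a_0}p_j=c_0h^{1/a_0}\prod_{l=j}^{h-1}\frac{R_l}{R_l+1}\,\exp\{O_p(1)h^{\nu-1/2}\}+o_p(1),$$

$$n^{1/a_1}(1-p_{n-j})=c_1h^{1/a_1}\prod_{l=j+1}^h\frac{\overline R_l-1}{\overline R_l}\,\exp\{O_p(1)h^{\nu-1/2}\}+o_p(1).$$

The $O_p(1)$ factors are bounded by a tight sequence that does not depend on $h$. Letting $n\to\infty$ and then $h\to\infty$, we obtain

$$n^{1/a_0}p_j\Rightarrow c_0L_0(j),\qquad n^{1/a_1}(1-p_{n-j})\Rightarrow c_1L_1(j),$$

jointly for finitely many $j$ and jointly with the marked sequences.

Consequently, for fixed $h$, the supremum of $n^{1/a_0}|\widehat F_n-G|$ over $[0,U_h)$ converges in distribution to the supremum of $c_0|L_0(N_0(z))-z^{1/a_0}|$ over $\{z:N_0(z)<h\}$. The corresponding statement holds jointly on $[U_{n+1-h},1]$. An end with $a_i<\gamma$ is therefore negligible on the scale $n^{-1/\gamma}$.

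On the remaining interval $[U_h,U_{n+1-h})$, (12) gives

$$n^{1/\gamma}(\widehat F_n-G)\preceq d^{\,1/\gamma+\nu-1/2},$$

with a factor that does not depend on $h$. The exponent is negative, so this part tends to zero in probability as $n\to\infty$ and then $h\to\infty$. This proves (iii). □

## APPENDIX

**LEMMA A.1.** *Let $V$ be continuous on $[0,1]$ with $V(0)\le0$ and $V(1)\le0$. Suppose that $V'=\lambda u$ on $(0,1)$, where $\lambda>0$ and $u$ is locally absolutely continuous. If $u'\ge0$ almost everywhere on $\{V>0\}$, then $V\le0$.*

PROOF. Let $(s_1,s_2)$ be a component of $\{V>0\}$. Then $V$ vanishes at both of its ends. By the mean value theorem, $u$ is positive at one point of $(s_1,s_2)$ and negative at a later one. This is impossible, since $u$ is nondecreasing there. □

For $0<\beta<1$, write $\|f\|_\beta=\sup|f|/q^\beta$. Let $\lambda$ be continuous on $(0,1)$ with $0<\lambda\le1$. In this appendix $\Lambda(s)=\int_0^s\lambda$, and we assume $\Lambda(1)\ge c$. Let $\mu$ be measurable with $0<\mu\le Cq^{-2}$. Define

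$$Kg(s)=\int_0^1\frac{\Lambda(s\wedge u)\{\Lambda(1)-\Lambda(s\vee u)\}}{\Lambda(1)}\,\mu(u)g(u)\,du.$$

**LEMMA A.2.** *Let $\|f\|_\beta<\infty$. Every solution of* (9) *satisfies $y=K\{f-(k+1)y\}$ and*

$$\|y\|_\beta+\sup q^{1-\beta}|e|\le C'\|f\|_\beta,$$

*where $C'$ depends only on $k,\beta,c,C$. Conversely, a solution of this integral equation with $\|y\|_\beta<\infty$ gives a solution $(y,y'/\lambda)$ of* (9). *If $\lambda$ tends to zero at 0 and at 1, there is exactly one solution.*

PROOF. For $\|g\|_\beta<\infty$, put

$$Eg(s)=\int_s^1\frac{\Lambda(1)-\Lambda(u)}{\Lambda(1)}\,\mu g\,du-\int_0^s\frac{\Lambda(u)}{\Lambda(1)}\,\mu g\,du.$$

We have $\Lambda(u)\le u$ and $\Lambda(1)-\Lambda(u)\le1-u$. Hence

$$|Eg|\le C'\|g\|_\beta\,q^{\beta-1},\qquad|Kg|\le C'\|g\|_\beta\,q^\beta.$$

Also $(Kg)'=\lambda Eg$ and $(Eg)'=-\mu g$, which proves the converse statement.

Let $(y,e)$ solve (9). Put $\bar y=\|f\|_\beta K(q^\beta)\ge0$ and $\bar e=\|f\|_\beta E(q^\beta)$. On $\{y>\bar y\}$,

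$$(e-\bar e)'=\mu\{(k+1)y-f+\|f\|_\beta q^\beta\}\ge0.$$

Lemma A.1 gives $y\le\bar y$, and by symmetry $|y|\le\bar y$. Thus $g=f-(k+1)y$ satisfies $\|g\|_\beta\le C'\|f\|_\beta$.

The function $e-Eg$ is constant. The constant is zero, because $y-Kg$ vanishes at both ends. So $e=Eg$ and $y=Kg$, and the bounds follow. Taking $f=0$ gives uniqueness.

Suppose finally that $\lambda$ tends to zero at both ends. Since $|(Kg)'|\le C'\lambda q^{\beta-1}$ when $\|g\|_\beta\le1$, the functions $Kg/q^\beta$ are locally equicontinuous and tend to zero at the ends, uniformly in such $g$. Hence $K$ is compact on the Banach space $\{q^\beta h:h\in C[0,1]\}$, and $Kf$ belongs to this space. The operator $I+(k+1)K$ is injective by uniqueness. It is therefore invertible by the Fredholm alternative [Kress (1989), Theorem 3.4]. □

## REFERENCES

BICKEL, P. J. and ROSENBLATT, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

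BOYLES, R. A. and SAMANIEGO, F. J. (1986). Estimating a distribution function based on nomination sampling. *J. Amer. Statist. Assoc.* **81** 1039–1045.

CSÖRGŐ, M., CSÖRGŐ, S., HORVÁTH, L. and MASON, D. M. (1986). Weighted empirical and quantile processes. *Ann. Probab.* **14** 31–85.

DARLING, D. A. and ERDŐS, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* **23** 143–155.

DELL, T. R. and CLUTTER, J. L. (1972). Ranked set sampling theory with order statistics background. *Biometrics* **28** 545–555.

DÜMBGEN, L. and ZAMANZADE, E. (2020). Inference on a distribution function from ranked set samples. *Ann. Inst. Statist. Math.* **72** 157–185. arXiv:1304.6950.

FREY, J., OZTURK, O. and DESHPANDE, J. V. (2007). Nonparametric tests for perfect judgment rankings. *J. Amer. Statist. Assoc.* **102** 708–717.

GU, M. G. and ZHANG, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. *Ann. Statist.* **21** 611–624.

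HUANG, J. (1997). Asymptotic properties of the NPMLE of a distribution function based on ranked set samples. *Ann. Statist.* **25** 1036–1049.

JAESCHKE, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.* **7** 108–115.

KRESS, R. (1989). *Linear Integral Equations.* Springer, New York.

KVAM, P. H. and SAMANIEGO, F. J. (1994). Nonparametric maximum likelihood estimation based on ranked set samples. *J. Amer. Statist. Assoc.* **89** 526–537.

MASON, D. M. and VAN ZWET, W. R. (1987). A refinement of the KMT inequality for the uniform empirical process. *Ann. Probab.* **15** 871–884.

MCINTYRE, G. A. (1952). A method for unbiased selective sampling, using ranked sets. *Australian Journal of Agricultural Research* **3** 385–390.

PICKANDS, J., III (1969). Asymptotic properties of the maximum in a stationary Gaussian process. *Trans. Amer. Math. Soc.* **145** 75–86.

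PRESNELL, B. and BOHN, L. L. (1999). U-statistics and imperfect ranking in ranked set sampling. *J. Nonparametr. Statist.* **10** 111–126.

STOKES, S. L. and SAGER, T. W. (1988). Characterization of a ranked-set sample with application to estimating distribution functions. *J. Amer. Statist. Assoc.* **83** 374–381.
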